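\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{lemA}{Lemma A}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Asymptotics of Bootstrap $u$- and $v$-statistics Given the Weights: Sharp Resample Sizes and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the central limit theorem, given the bootstrap weights, for Studentized $u$-statistics of any order, computed from a resample of size $m$ out of $n$ observations. With a translation invariant centering, it holds almost surely for every $m\to\infty$ if the kernel has $4/3$ moments and its projection has a positive finite variance. For each $0<r<2$ we find a necessary and sufficient condition on $m$ for it to hold for all non-degenerate kernels with $r$ moments. For order two we do the same without non-degeneracy. If the kernel has two moments and its projection has three, the mean Kolmogorov distance to the normal law is $O(m^{-1/2}+n^{-1})$. No smoothness is assumed, and neither term can be improved. The same bound holds for $v$-statistics of order two.
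\end{abstract}

\section{Introduction}

The subject of this paper is the central limit theorem (CLT) for bootstrap $u$- and $v$-statistics when the bootstrap weights are held fixed and the sample is random. Such a theorem was obtained by Cs\"org\H{o} and Nasari \cite[Theorem 4.1]{CN} for the $m$-out of-$n$ scheme. It requires a non-degenerate square integrable kernel and $m=o(n^2)$. It holds in probability with respect to the weights, and it gives no rate. Our aim is to determine which resample sizes are really needed, and how accurate the normal approximation is.

The restriction $m=o(n^2)$ turns out to be due only to the centering. Once the centering is made translation invariant, larger resamples compensate for missing moments. For non-degenerate kernels of order two with $r<2$ moments, the exact requirement is that $m/n\to\infty$ and that $m$ be at least of order $n^{4/r-2}$ (cf.\ Theorem \ref{clt}, which covers every order). If degenerate kernels are admitted, the exponent becomes $4/r-1$ (cf.\ Theorem \ref{deg}). Both parts of the theorem of \cite{CN} follow, almost surely and under weaker conditions (cf.\ Corollary \ref{cor}).

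Larger resamples also improve the accuracy. The error of the conditional CLT is of order $m^{-1/2}+n^{-1}$, and this is optimal (cf.\ Theorems \ref{rate} and \ref{lower}). It is smaller than the classical Berry--Esseen order $n^{-1/2}$ whenever $m/n\to\infty$. It reaches $1/n$, even for lattice observations, when $m$ is at least of order $n^2$, the range which is excluded in \cite{CN}.

Section \ref{s2} contains two tools for weighted arrays of random variables. The conditional CLTs are stated in Section \ref{s3}, and their rates in Section \ref{s4}. Section \ref{s5} comments on the scope of the results. All proofs are in Section \ref{s6}, except for a lemma on multinomial weights, which is in the Appendix.

\section{Sums of weighted arrays of random variables}\label{s2}

Rank methods, which go back to H\'ajek \cite{Hajek}, were applied to the bootstrap mean by Mason and Newton \cite{MN} and to Studentized $u$-statistics by Hu\v{s}kov\'a and Janssen \cite{HJ}. We use them through the two propositions below, for which no novelty is claimed. The first is a moment computation, and the second rests on H\'ajek's idea of coupling by ranks.

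Let $[n]=\{1,\dots,n\}$, let $[n]_k$ be the set of $k$-tuples of distinct elements of $[n]$, and let $(n)_k$ be its cardinality. We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function.

\begin{prop}\label{array}
Let the joint law of the real random variables $f_{\bi}$, $\bi\in[n]_k$, be invariant under permutations of $[n]$. Then, for $u^1,\dots,u^k\in\mathbb R^n$,
\[
E\Big(\sum_{\bi\in[n]_k}u^1_{i_1}\cdots u^k_{i_k}f_{\bi}\Big)^2
\le C_k\,Ef_{1,\dots,k}^2\prod_{l=1}^k\Big(\|u^l\|+\Big|\sum_i u^l_i\Big|\Big)^2,
\]
where $C_k$ depends only on $k$.
\end{prop}

\begin{prop}\label{linear}
For each $n$, let $a\in\mathbb R^n$ satisfy $\|a\|^2=n$, and let $v$ be an exchangeable random vector in $\mathbb R^n$ with $\sum_iv_i=0$ and $\|v\|\le1$. If the empirical distribution of $a_1,\dots,a_n$ converges weakly to $\Phi$ and $P(\|v\|=1)\to1$, then $\sum_ia_iv_i$ converges in distribution to $\Phi$.
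\end{prop}

\section{Asymptotic normality of bootstrap $u$- \& $v$-statistics}\label{s3}

Most work on bootstrap $u$-statistics conditions on the observations; see Arcones and Gin\'e \cite{AG}, Helmers \cite{Helmers}, and recently Chakraborty and Das \cite{CD}. Conditioning on the weights was introduced for the mean by Cs\"org\H{o}, Martsynyuk and Nasari \cite{CMN}, whose Remark 2.2 asks for an almost sure version and for one with infinite variance. The result closest to ours is Theorem 4.1 of \cite{CN}. We also mention Janssen \cite{Janssen}, who showed that, given the observations, the bootstrap $t$-statistic is automatically asymptotically normal when $m/n\to\infty$. For $u$-statistics this fails, and Theorems \ref{clt} and \ref{deg} give the resample sizes which take the place of his condition.

\subsection*{The resampling scheme and the statistics}

Let $X_1,X_2,\dots$ be i.i.d., and let $h$ be a symmetric measurable real kernel of fixed order $p\ge2$. Put $h_{\bi}=h(X_{i_1},\dots,X_{i_p})$ and $E|h|^r=E|h(X_1,\dots,X_p)|^r$. We call $h$ \emph{non-degenerate} if
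\[
g(x)=Eh(x,X_2,\dots,X_p)
\]
exists and is finite for almost every $x$, and $g(X_1)$ is not a.s.\ constant. This does not require $E|h|<\infty$.

Let $I_1,\dots,I_m$ be independent uniform draws from $[n]$, independent of the sample, where $n,m\ge2p$. Let $w_i$ be the number of draws equal to $i$, and put $\xi_i=w_i/m-1/n$. The weights for different $n$ may have any joint law. The $u$-statistic, its bootstrap version, and the total mass of the latter are
\[
U_n=\sum_{\bi\in[n]_p}\frac{h_{\bi}}{(n)_p},\qquad
U^*_{n,m}=\sum_{\bi\in[n]_p}\frac{w_{i_1}\cdots w_{i_p}}{(m)_p}\,h_{\bi},\qquad
\kappa=\sum_{\bi\in[n]_p}\frac{w_{i_1}\cdots w_{i_p}}{(m)_p}.
\]
With $U^i_{n-1}$ denoting the $u$-statistic computed without $X_i$, let
\begin{equation}\label{jack}
\hat\sigma_n^2=\frac{n-1}{p^2}\sum_{i=1}^n(U^i_{n-1}-U_n)^2 .
\end{equation}
We consider
\[
T_n=\frac{U^*_{n,m}-\kappa U_n}{p\,\hat\sigma_n\|\xi\|},\qquad
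T_n^0=\frac{U^*_{n,m}-U_n}{p\,\hat\sigma_n\|\xi\|},\qquad
T_n^V=\frac{V^*_{n,m}-V_n}{2\,\hat\sigma_n\|\xi\|}.
\]
The last is defined for $p=2$, with
\[
V_n=\frac1{n^2}\sum_{i,j\le n}h_{ij},\qquad V^*_{n,m}=\frac1{m(m-1)}\sum_{i,j\le n}w_iw_jh_{ij}.
\]
A ratio with zero denominator is taken to be zero. The statistics of \cite{CN} are $T_n^0$ and $T_n^V$. Unlike $T_n^0$, the statistic $T_n$ is unchanged when a constant is added to $h$.

We write $P_w$, $P_{X|w}$ and $P_{X,w}$ for the law of the weights, the conditional law given the weights, and the joint law. Put
\[
\Delta(T)=\sup_x|P_{X|w}(T\le x)-\Phi(x)|.
\]

\begin{remark}
In \cite{CN} the sum in \eqref{jack} is printed with the factor $n(n-1)$. The proof there uses that $\hat\sigma_n^2$ is consistent for $\operatorname{Var}g(X_1)$, and \eqref{jack} is scaled so that this is true.
\end{remark}

For $0<r<2$ define
\[
\gamma=\gamma(r)=\begin{cases}4/r-2,&1\le r<2,\\ 2+2p(1/r-1),&0<r<1.\end{cases}
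\]
A statement about all kernels is understood to range over all laws of $X_1$ as well.

\begin{thm}\label{clt}
Let $m=m(n)\to\infty$.

\noindent(a) If $h$ is non-degenerate, $E|h|^{4/3}<\infty$ and $Eg^2(X_1)<\infty$, then
\begin{equation}\label{main}
\Delta(T_n)\to0\quad a.s.\text{-}P_w.
\end{equation}
The exponent $4/3$ cannot be lowered, even if $g$ is bounded.

\noindent(b) Let $0<r<2$. Then \eqref{main} holds for all non-degenerate kernels with $E|h|^r<\infty$ if and only if
\begin{equation}\label{size}
m/n\to\infty\quad\text{and}\quad\liminf_n m/n^{\gamma(r)}>0.
\end{equation}
If \eqref{size} fails, then for one such kernel $T_n$ does not converge in distribution to $\Phi$ even under $P_{X,w}$.
\end{thm}

For $r\ge4/3$ the second condition in \eqref{size} follows from the first. For merely integrable kernels it says that $m$ is at least of order $n^2$.

\begin{corollary}\label{cor}
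Assume the conditions of Theorem \ref{clt}(a).

\noindent(a) If $m=o(n^2)$, then $\Delta(T_n^0)\to0$ a.s.-$P_w$. When $Eh\ne0$, the condition $m=o(n^2)$ is also necessary.

\noindent(b) If $p=2$ and $E|h(X_1,X_1)|^{2/3}<\infty$, then $\Delta(T_n^V)\to0$ a.s.-$P_w$, for every $m\to\infty$.
\end{corollary}

\begin{remark}
The exponent $4/3$ is known from the CLT for $U_n$ itself (cf.\ \cite{KB}). The Studentized limit theorems of \cite{CSW} and \cite{Nasari} assume $5/3$ moments.
\end{remark}

The next theorem drops non-degeneracy. The statistic and its limit stay the same.

\begin{thm}\label{deg}
Let $p=2$, $0<r\le2$ and $m=m(n)\to\infty$. Then \eqref{main} holds for all kernels with $E|h|^r<\infty$ which are not a.s.\ constant if and only if
\[
m/n\to\infty\quad\text{and}\quad\liminf_n m/n^{4/r-1}>0.
\]
\end{thm}

\section{Rate of convergence given the weights}\label{s4}

For Studentized $u$-statistics the Berry--Esseen rate is $n^{-1/2}$ when $E|h|^3<\infty$ (cf.\ Wang, Jing and Zhao \cite{WJZ}). The finer approximations of \cite{Helmers} need a non-lattice condition. For the bootstrap mean, Cs\"org\H{o} and Nasari \cite[Corollary 2.1]{CN2} bound by $O(m/n^2+1/m)$ the probability that $\Delta$ exceeds a \emph{fixed} level. Such a bound does not give the order of $\Delta$.

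The model for the next theorem is the result of Klartag and Sodin \cite{KS}. For sums of independent variables with four moments, they obtain the rate $1/n$ for most weight vectors on the sphere. Bobkov, Chistyakov and G\"otze \cite{BCG} obtain $(\log n)/n$ for a class of dependent summands. In our setting the weights are multinomial, the statistic is nonlinear and Studentized, and no fourth moment is assumed.

\begin{thm}\label{rate}
Let $h$ be non-degenerate, with $Eh^2<\infty$ and $E|g(X_1)|^3<\infty$. There is a constant $C$, depending only on $h$ and the law of $X_1$, such that for all $n,m\ge2p$,
\begin{equation}\label{be}
E_w\Delta(T_n)\le C\Big(\frac1{\sqrt m}+\frac1n\Big),\qquad
E_w\Delta(T_n^0)\le C\Big(\frac1{\sqrt m}+\frac{\sqrt m}{n}\Big).
\end{equation}
If $p=2$ and $Eh^2(X_1,X_1)<\infty$, the first bound also holds for $T_n^V$.
\end{thm}

Neither term in the bound for $T_n$ can be improved, whatever the growth of $m$.

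\begin{thm}\label{lower}
Let $h(x_1,\dots,x_p)=x_1+\dots+x_p$ and $m=m(n)\to\infty$.

\noindent(a) If $X_1$ is standard normal, there is $c>0$ such that $\Delta(T_n)\ge c/n$ for all large $n$ and all values of the weights.

\noindent(b) If $X_1$ is Bernoulli with mean $1/3$, then $\liminf_n\sqrt m\,E_w\Delta(T_n)>0$.
\end{thm}

\section{Remarks on the scope of the results}\label{s5}

Under the conditions of Theorems \ref{clt}(b) and \ref{deg}, $U_n$ itself need not be asymptotically normal. These theorems describe the resampling error $U^*_{n,m}-\kappa U_n$, and they do not say that the bootstrap estimates the law of $U_n$. Their necessity statements concern whole moment classes, and a particular kernel may need a smaller resample. Theorem \ref{deg} and the statements on $v$-statistics are proved for $p=2$. All other results are proved for every fixed $p\ge2$.

\section{Proofs}\label{s6}

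The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $m$ and may change from line to line.

\subsection{Proof of Proposition \ref{array}}

The \emph{pattern} of a tuple $(i_1,\dots,i_j)$ is the partition of $[j]$ which records its equal entries. By inclusion and exclusion, the sum of $u^1_{i_1}\cdots u^j_{i_j}$ over all tuples with a given pattern is a linear combination, with coefficients not depending on $n$, of the products
\begin{equation}\label{IE}
\prod_{B\in\mathcal P}\ \sum_{i=1}^n\prod_{l\in B}u^l_i,\qquad \mathcal P\text{ a partition of }[j].
\end{equation}
A block $\{l\}$ gives the factor $\sum_iu_i^l$. A larger block $B$ gives a factor of modulus at most $\prod_{l\in B}\|u^l\|$.

Now expand the square in the proposition. The moment $Ef_{\bi}f_{\bi'}$ depends only on the pattern of the $2k$-tuple $(\bi,\bi')$, and its modulus is at most $Ef_{1,\dots,k}^2$. Apply \eqref{IE} to each pattern. $\square$

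\subsection{Proof of Proposition \ref{linear}}

Let $G$ be a standard normal vector in $\mathbb R^n$, independent of $v$. Let $\tilde a$ be the rearrangement of $a$ which is ordered like $G$. By exchangeability, $\langle\tilde a,v\rangle$ has the law of $\langle a,v\rangle$.

The quantity $n^{-1/2}\|\tilde a-G\|$ is the quadratic Wasserstein distance between the empirical distributions of $a$ and $G$. Both converge weakly to $\Phi$, together with their second moments. Hence this distance tends to zero in probability. Since $\sum_iv_i=0$, we may center $\tilde a-G$ before applying Proposition \ref{array} with $k=1$. As $Ev_1^2\le1/n$, this gives
\[
E\big(\langle\tilde a-G,v\rangle^2\mid G\big)\le C\|\tilde a-G\|^2/n\to0\quad\text{in probability}.
\]
Finally, given $v$ with $\|v\|=1$, the variable $\langle G,v\rangle$ is standard normal. $\square$

\subsection{Proof of Theorem \ref{clt}}

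\emph{A decomposition.} For $\bi\in[n]_k$, $1\le k\le p$, let $q_{\bi}$ be the average of $h_{\bi'}$ over all $\bi'\in[n]_p$ which begin with $\bi$. Put
\[
R_k=\sum_{\bi\in[n]_k}\xi_{i_1}\cdots\xi_{i_k}(q_{\bi}-U_n),\qquad
s_n^2=\frac1n\sum_i(q_i-U_n)^2=\frac1{2n^2}\sum_{i,j}(q_i-q_j)^2.
\]
Since $U^i_{n-1}-U_n=-p(q_i-U_n)/(n-p)$, we have $\hat\sigma_n^2=n(n-1)s_n^2/(n-p)^2$. Substituting $w_i=m(1/n+\xi_i)$ and expanding,
\[
U^*_{n,m}-\kappa U_n=\frac{m^p}{(m)_p}\sum_{k=1}^p\binom pk\frac{(n-k)_{p-k}}{n^{p-k}}R_k .
\]
Therefore
\begin{equation}\label{dec}
T_n=\lambda_n\frac{R_1+Q}{s_n\|\xi\|},\qquad
Q=\sum_{k=2}^p\frac1p\binom pk\frac{n^{k-1}}{(n-1)_{k-1}}R_k,
\end{equation}
where $\lambda_n=1+O(1/m+1/n)$ is not random. Since $\sum_i\xi_i=0$, Proposition \ref{array} yields
\begin{equation}\label{L2}
E_{X|w}R_k^2\le C\|\xi\|^{2k}E(q_{1,\dots,k}-U_n)^2\le C\|\xi\|^{2k}Eh^2 .
\end{equation}

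Let $e_i=q_i-g(X_i)$. Given $X_1$, the variable $e_1$ is a centered $u$-statistic of order $p-1$. It is thus an average of means of $\lfloor(n-1)/(p-1)\rfloor$ i.i.d.\ centered terms \cite{Hoeffding}. The inequality $E|\sum Y_j|^r\le2\sum E|Y_j|^r$, valid for independent centered $Y_j$ and $1\le r\le2$ \cite{vBE}, gives
\begin{equation}\label{e}
E|e_1|^r\le Cn^{1-r}E|h|^r,\qquad1\le r\le2.
\end{equation}
The constants in \eqref{L2} and \eqref{e} depend only on $p$.

\medskip\noindent\emph{The remainder.} Fix a realization of the weights for which the conclusions of Lemma A in the Appendix hold. Let $\nu=\min(m,n)$. We claim that $E|h|^r<\infty$ implies
\begin{equation}\label{rem}
mQ=\begin{cases}O_P(1),&r=2,\\ o_P(\nu^{\gamma/2}),&1\le r<2,\\ o_P(n^{\gamma/2}),&0<r<1.\end{cases}
\end{equation}
The first case follows from \eqref{L2}. For the others, note that $Q$ is linear in $h$ and that $\sum_i|\xi_i|\le\min(2,\sqrt n\|\xi\|)$. Hence
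\[
mQ=\sum_{\bi\in[n]_p}b_{\bi}h_{\bi},\qquad\sum_{\bi}|b_{\bi}|\le Cm\Big(\sum_i|\xi_i|\Big)^2\le C\nu .
\]
If $1\le r<2$, truncate $h$ at $M=\nu^{2/r}$. By \eqref{L2} and dominated convergence,
\begin{align*}
E_{X|w}|mQ|&\le C\big(Eh^2\one_{\{|h|\le M\}}\big)^{1/2}+C\nu E|h|\one_{\{|h|>M\}}\\
&=o(M^{1-r/2})+o(\nu M^{1-r})=o(\nu^{2/r-1}).
\end{align*}
If $r<1$, subadditivity and H\"older's inequality give
\[
E_{X|w}|mQ|^r\le E|h|^r\sum_{\bi}|b_{\bi}|^r\le Cn^{p(1-r)+r}E|h|^r=Cn^{r\gamma/2}E|h|^r .
\]
Apply this to $h\one_{\{|h|>M\}}$, and apply \eqref{L2} to $h\one_{\{|h|\le M\}}$. Letting first $n$ and then $M$ tend to infinity proves \eqref{rem}.

\medskip\noindent\emph{Convergence in (a).} Since $\gamma(4/3)=1$, \eqref{rem} gives $Q/\|\xi\|=o_P(1)$. Let $D_n=n^{-1}\sum_ie_i^2$. By \eqref{e},
\[
ED_n\le CEh^2/n,\qquad ED_n^{2/3}\le n^{1/3}E|e_1|^{4/3}\le CE|h|^{4/3}.
\]
Using the first bound for $h\one_{\{|h|\le M\}}$ and the second for $h\one_{\{|h|>M\}}$, we get $D_n=o_P(1)$. Thus $s_n^2\to\sigma^2=\operatorname{Var}g(X_1)$ in probability.

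Now $R_1=\sum_i\xi_i(g(X_i)-Eh)+\sum_i\xi_ie_i$. Proposition \ref{array} with $f_i=e_i\one_{\{D_n\le1\}}$, for which $Ef_1^2=ED_n\one_{\{D_n\le1\}}\to0$, shows that the second sum is $o_P(\|\xi\|)$. The first sum, divided by $\sigma\|\xi\|$, converges in distribution to $\Phi$ by Lindeberg's theorem, because $\max_i|\xi_i|/\|\xi\|\to0$. This proves \eqref{main}.

\medskip\noindent\emph{Sufficiency in (b).} The law of large numbers for $u$-statistics, applied given $X_1$, shows that $e_1=o_P(1)$. Consequently
\begin{equation}\label{spos}
2s_n^2\ge\frac1{n^2}\sum_{i,j}\min\{1,(q_i-q_j)^2\}\longrightarrow E\min\{1,(g(X_1)-g(X_2))^2\}>0
\end{equation}
in probability. By \eqref{size} and \eqref{rem}, $Q/(s_n\|\xi\|)=o_P(1)$. Moreover,
\begin{equation}\label{av}
\frac{R_1}{s_n\|\xi\|}=\sum_ia_iv_i,\qquad a_i=\frac{\sqrt n\,\xi_i}{\|\xi\|},\qquad v_i=\frac{q_i-U_n}{\sqrt n\,s_n}.
\end{equation}
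Proposition \ref{linear} applies by Lemma A and \eqref{spos}, and \eqref{main} follows.

\medskip\noindent\emph{Necessity of $m/n\to\infty$.} From now on we work under $P_{X,w}$. This suffices, since \eqref{main} implies the unconditional CLT.

Suppose that $m(n_k)/n_k\to\mu<\infty$. Put $M_k=\sqrt{n_k}\log n_k$, and thin the sequence so that $n_k\ge4^k$ and $M_{k-1}=o(\log n_k)$. Let $X_1=M_k$ with probability $1/n_k$, $k\ge1$, and $X_1=0$ otherwise. The kernel $h=x_1+\dots+x_p$ is non-degenerate and has all moments of order less than two. By \eqref{rem} with $r=4/3$ and \eqref{spos}, the term $Q$ in \eqref{dec} is negligible. The vector $v$ in \eqref{av} is the unit vector in the direction of $(X_i-\bar X)_{i\le n}$, where $\bar X$ is the sample mean.

Take $n=n_k$. Let $A$ be the event that one observation, $X_J$, equals $M_k$ and all others are smaller. Then $P(A)\to e^{-1}$. Since $\sqrt nM_{k-1}=o(M_k)$, we have $\sum_i(v_i-\one_{\{i=J\}})^2=o(1)$ uniformly on $A$. Proposition \ref{array} with $f_i=(v_i-\one_{\{i=J\}})\one_A$ gives $T_n=\lambda_na_J+o_P(1)$ on $A$.

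Given $A$, the probability that $w_J=0$ tends to $e^{-\mu}$, and in that case $a_J=-\sqrt\mu+o_P(1)$. So every neighbourhood of $-\sqrt\mu$ contains $T_{n_k}$ with probability at least $e^{-1-\mu}-o(1)$. The CLT fails.

\medskip\noindent\emph{Necessity of the second condition.} Suppose that $m/n\to\infty$ and $\liminf m/n^\gamma=0$. We construct large kernel values which cancel in the jackknife but not in the bootstrap. Let $d=2$ if $r\ge1$, and $d=p$ if $r<1$. In both cases $\gamma/2=d/r+1-d$.

Let $X_1$ be uniform on $[0,1]$. Fix disjoint intervals $A_l\subset[0,1/2]$ of positive length, $d<l\le p$. At stage $k$ we choose an integer $n_k$ and $d+2$ disjoint intervals of length $1/n_k$ in $(1/2,1]$, disjoint from those of earlier stages. Call them $A^\pm_{k,1}$, $A^\pm_{k,2}$ and $A_{k,l}$, $3\le l\le d$. Put
\[
f_{k,l}=\begin{cases}\one_{A^+_{k,l}}-\one_{A^-_{k,l}},&l=1,2,\\ \one_{A_{k,l}},&3\le l\le d,\\ \one_{A_l},&d<l\le p,\end{cases}
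\qquad H_k(x_1,\dots,x_p)=\sum_\pi\prod_{l=1}^pf_{k,l}(x_{\pi l}),
\]
the sum being over the permutations of $[p]$. Define
\[
h=h_0+\sum_{k\ge1}M_kH_k,\qquad h_0=x_1+\dots+x_p,\qquad M_k=2^{-k}n_k^{d/r}.
\]
With $L_k=p+\sum_{j<k}M_j$ and $n_0=8p$, choose $n_k\ge2^kn_{k-1}$ so that
\begin{equation}\label{choice}
m(n_k)\le(k2^kL_k)^{-2}\,n_k^{\gamma}.
\end{equation}

We have $|H_k|\le1$ and $P(H_k\ne0)\le Cn_k^{-d}$, and at each point at most $p$ of the $H_k$ are nonzero. Hence $E|h|^r<\infty$. For almost every $x$, the series $\sum_kM_kE|H_k(x,X_2,\dots,X_p)|$ converges. For $r\ge1$ this follows from Fubini's theorem, and for $r<1$ at most one term is nonzero. Since $f_{k,1}$ and $f_{k,2}$ both have mean zero, $g(x)=x+(p-1)/2$. So $h$ is non-degenerate and $g$ is bounded.

Take $n=n_k$. Let $F_k$ be the event that each of the $d+2$ intervals of stage $k$ contains exactly one observation, and that those of later stages contain none. Then $P(F_k)\to e^{-d-2}$. As $f_{k,1},\dots,f_{k,p}$ have disjoint supports, for every $u\in\mathbb R^n$,
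\begin{equation}\label{prod}
\sum_{\bi\in[n]_p}u_{i_1}\cdots u_{i_p}H_k(X_{i_1},\dots,X_{i_p})=p!\prod_{l=1}^p\sum_{i=1}^nu_if_{k,l}(X_i).
\end{equation}
On $F_k$, the first two factors are $u_{j_1}-u_{j_2}$ and $u_{j_3}-u_{j_4}$, with four distinct indices. So \eqref{prod} vanishes when all but at most one of the $u_i$ equal $1$. Thus $H_k$ contributes nothing to $U_n$, $U^i_{n-1}$ or $\hat\sigma_n$.

Now put $u=w$. Each of the first two factors, divided by $\sqrt{2m/n}$, is asymptotically standard normal. The factors with $3\le l\le d$ are $(1+o_P(1))m/n$, and the others are $(1+o_P(1))|A_l|m$. Hence on $F_k$ the contribution of $M_kH_k$ to $U^*_{n,m}$ has, in probability, the exact order
\begin{equation}\label{big}
M_kn^{1-d}/m=2^{-k}n^{\gamma/2}/m .
\end{equation}
By \eqref{choice}, this is at least $kL_k/\sqrt m$.

The kernel $h_0+\sum_{j<k}M_jH_j$ is bounded by $L_k$. By \eqref{L2}, it contributes $O_P(L_k/\sqrt m)$ to $U^*_{n,m}-\kappa U_n$. Also $\hat\sigma_n\le CL_k$ on $F_k$, while $P(\hat\sigma_n>0)\to1$ by \eqref{spos}. Therefore $|T_{n_k}|\to\infty$ in probability on $F_k$, and the CLT fails. This completes (b).

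With $r<4/3$ and $m=\lceil n\log n\rceil$, the same example proves the last sentence of (a). $\square$

\subsection{Proof of Corollary \ref{cor}}

The number $1-\kappa$ is the proportion of $(\alpha_1,\dots,\alpha_p)\in[m]_p$ for which $I_{\alpha_1},\dots,I_{\alpha_p}$ are not all distinct. So, with $Z$ as in Lemma A,
\begin{equation}\label{kappa}
\omega\le1-\kappa\le\binom p2\omega,\qquad\omega=\frac1n+\frac Z{m(m-1)}.
\end{equation}
Almost surely, $\sqrt m\,\omega=\sqrt m/n+o(1)$. For fixed weights as in Lemma A,
\[
T_n^0-T_n=-\sqrt m\,(1-\kappa)\Big(\frac{Eh}{p\sigma}+o_P(1)\Big).
\]
This is negligible if $m=o(n^2)$. Otherwise, if $Eh\ne0$, then along a subsequence it has a fixed sign and is bounded away from zero, with probability tending to one. This proves (a).

For (b), the coefficients $w_iw_j/m^2-1/n^2$, $i,j\le n$, sum to zero. Subtracting $U_n$ from the kernel and separating the diagonal, we obtain
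\begin{equation}\label{V}
V^*_{n,m}-V_n=U^*_{n,m}-\kappa U_n+\frac m{m-1}\sum_i\Big(\xi_i^2+\frac{2\xi_i}n\Big)(h_{ii}-U_n)+\frac{V_n}{m-1}.
\end{equation}
Since $E|n^{-2}\sum_ih_{ii}|^{2/3}\le Cn^{-1/3}$, we have $V_n=O_P(1)$, and the last term is $o_P(\|\xi\|)$.

Put $b_i=(\xi_i^2+2\xi_i/n)/\|\xi\|$. Then $\sum_i|b_i|\le\|\xi\|+2/\sqrt n\to0$. Also $\sum_i|b_i|^{2/3}\le C$, because H\"older's inequality gives
\[
\sum_i|\xi_i|^{4/3}\le\Big(\sum_i|\xi_i|\Big)^{2/3}\|\xi\|^{2/3}\le(2\|\xi\|)^{2/3},\qquad\sum_i|\xi_i|^{2/3}\le(n\|\xi\|)^{2/3}.
\]
Thus $\sum_ib_i(h_{ii}\one_{\{|h_{ii}|\le M\}}-U_n)=o_P(1)$ for each $M$, while
\[
E_{X|w}\Big|\sum_ib_ih_{ii}\one_{\{|h_{ii}|>M\}}\Big|^{2/3}\le CE|h_{11}|^{2/3}\one_{\{|h_{11}|>M\}}.
\]
Letting $M\to\infty$ shows that $T_n^V-T_n=o_P(1)$. $\square$

\subsection{Proof of Theorem \ref{deg}}

We first show that, for any kernel which is not a.s.\ constant,
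\begin{equation}\label{small}
\lim_{\varepsilon\downarrow0}\limsup_nP(\sqrt n\,s_n\le\varepsilon)=0.
\end{equation}
Let $\mathcal B$ be the set of pairs $(x,y)$ for which $h(x,X_3)-h(y,X_3)$ is not a.s.\ zero, and let $b=P((X_1,X_2)\in\mathcal B)$. If $b=0$, then $h$ depends a.s.\ on one argument only, and by symmetry it is constant. Hence $b>0$.

Given $(X_1,X_2)\in\mathcal B$, the variable $(n-1)(q_1-q_2)$ is a sum of $n-2$ i.i.d.\ terms which are not a.s.\ zero. If the terms are constant, the sum grows linearly. If not, the Kolmogorov--Rogozin inequality \cite{Petrov} shows that the sum lies in any given unit interval with probability $O(n^{-1/2})$, uniformly in the interval. By Fatou's lemma and dominated convergence,
\[
\eta(\varepsilon):=\limsup_nP\big((X_1,X_2)\in\mathcal B,\ \sqrt n|q_1-q_2|\le\varepsilon\big)\to0\quad(\varepsilon\downarrow0).
\]
The proportion of pairs $(X_i,X_j)$ in $\mathcal B$ tends to $b$. By Markov's inequality, with probability at least $1-4\eta(\varepsilon)/b-o(1)$, at least $bn^2/2$ ordered pairs satisfy $\sqrt n|q_i-q_j|>\varepsilon$. Then $ns_n^2\ge b\varepsilon^2/4$, and \eqref{small} follows.

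For $p=2$ we have $\gamma+1=4/r-1$ for all $r<2$. Under the stated conditions, \eqref{rem} and \eqref{small} give
\[
Q/(s_n\|\xi\|)=mQ\cdot O_P(\sqrt{n/m})=o_P(1).
\]
Proposition \ref{linear}, applied to \eqref{av}, proves sufficiency.

For necessity, suppose first that $r<2$, $m/n\to\infty$ and $\liminf m/n^{\gamma+1}=0$. Repeat the last construction in the proof of Theorem \ref{clt}, with $h_0=0$ and with $\gamma+1$ in place of $\gamma$ in \eqref{choice}. The order \eqref{big} is now at least $kL_k/\sqrt{mn}$. The bounded kernel $\sum_{j<k}M_jH_j$ has projection zero, so for it $E(q_1-U_n)^2\le CL_k^2/n$ by \eqref{e}. By \eqref{L2}, it contributes $O_P(L_k/\sqrt{mn})$ to the numerator of $T_n$. On $F_k$ we have $\hat\sigma_n=O_P(L_k/\sqrt n)$, and $P(\hat\sigma_n>0)\to1$ by \eqref{small}. Again $|T_{n_k}|\to\infty$ in probability on $F_k$.

It remains to consider a subsequence along which $n/m\to\mu\in(0,\infty]$. Let $h(x,y)=xy$, and let $X_1=\pm1$ with equal probabilities. By Lindeberg's theorem and $\sum_i\xi_i=0$, the variables $W=\sum_i\xi_iX_i/\|\xi\|$ and $W'=\sqrt n\bar X$ are asymptotically independent and standard normal. Direct computation gives
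\[
R_1=\frac{n\bar X\|\xi\|W}{n-1},\qquad s_n=\frac{n|\bar X|\sqrt{1-\bar X^2}}{n-1},\qquad R_2=\|\xi\|^2(W^2-1+U_n).
\]
Hence
\[
T_n=W\operatorname{sgn}W'+o_P(1)+\sqrt{\frac nm}\Big(\frac{W^2-1}{2|W'|}+o_P(1)\Big).
\]
If $\mu=\infty$, this sequence is not tight. If $\mu<\infty$, its limit law has no finite mean. $\square$

\subsection{Proof of Theorem \ref{rate}}

Put $\delta=m^{-1/2}+n^{-1}$. We may assume that $n$ and $m$ exceed a fixed constant. Permuting the observations does not change their law. It permutes the $q_i$, and it leaves $U_n$ and $s_n$ unchanged. We may therefore fix the sample and use the randomness of an independent permutation.

As in \cite{KS}, we estimate a conditional characteristic function through its mean square over the weights. The treatment of $Q$ by a concentration bound with random width is in the spirit of Chen and Shao \cite{CS}.

\medskip\noindent\emph{Step 1: the $q_i$ are spread out.} Choose $x_1<x_2$ in the support of $g(X_1)$. Put $\varepsilon=(x_2-x_1)/5$ and $J_j=[x_j-2\varepsilon,x_j+2\varepsilon]$, $j=1,2$. Split $[n]$ into blocks $B_1,\dots,B_{p+1}$ whose sizes differ by at most one, and let $B_0=[n]$. Let $\G_l$ be the event that each of $J_1$ and $J_2$ contains $q_i$ for at least $c_0n$ indices $i\in B_l$.

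If $c_0$ is small, the number of $i\in B_l$ with $|g(X_i)-x_j|\le\varepsilon$ is at least $2c_0n$, except with exponentially small probability. By \eqref{e}, the number of $i$ with $|e_i|>\varepsilon$ has bounded mean. Hence
\begin{equation}\label{good}
P(\G_l^c)\le C/n\quad(0\le l\le p+1),\qquad s_n\ge c\ \text{ on }\G_0 .
\end{equation}

Fix a sample in $\G_l$. Let $\pi$ be a uniform permutation of $B_l$ which fixes the other indices. Note that $\G_l$ is invariant under $\pi$. Put
\[
\chi_\pi(t)=\frac1n\sum_{j=1}^ne^{\ii td_j/\sqrt m},\qquad d_j=q_j-q_{\pi j}.
\]
The number of $j\in B_l$ with $q_j\in J_2$ and $q_{\pi j}\in J_1$ is hypergeometric with mean at least $c_0^2n$. The same is true with $J_1$ and $J_2$ interchanged. By Hoeffding's inequality \cite{Hoeffding}, both numbers are at least $c_0^2n/2$, outside a set of permutations of probability at most $Ce^{-cn}$. In that case $2\varepsilon\le d_j-d_{j'}\le18\varepsilon$ for at least $cn^2$ pairs $(j,j')$. Since
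\[
1-|\chi_\pi(t)|^2=\frac1{n^2}\sum_{j,j'}\Big(1-\cos\frac{t(d_j-d_{j'})}{\sqrt m}\Big),
\]
there is $c_1>0$ such that
\begin{equation}\label{chi}
P_\pi\big(|\chi_\pi(t)|^m\le e^{-ct^2}\text{ for all }|t|\le c_1\sqrt m\big)\ge1-Ce^{-cn}.
\end{equation}

\medskip\noindent\emph{Step 2: removal of $Q$.} Each index tuple occurring in $Q$ misses one of the blocks $B_1,\dots,B_{p+1}$. Write $Q=\sum_{l=1}^{p+1}Q_l$, where $Q_l$ collects the terms for which $B_l$ is the first block missed. Then $Q_l$ is unchanged when the observations in $B_l$ are permuted.

Each $Q_l$ is a combination, with bounded coefficients, of boundedly many sums of the form in Proposition \ref{array}. In these sums $k\ge2$, and the vectors are restrictions of $\xi$ to blocks. Put
\[
\eta=\|\xi\|+\sum_{l=1}^{p+1}\Big|\sum_{i\in B_l}\xi_i\Big|\le4.
\]
By \eqref{Z} and the fourth moment of the binomial law, $E_w\eta^4\le C/m^2$. Hence
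\begin{equation}\label{Ql}
E_{X,w}Q_l^2\le CE_w\eta^4\le C/m^2.
\end{equation}
For every $x$,
\begin{align}
&|P_{X|w}(R_1+Q\le xs_n)-P_{X|w}(R_1\le xs_n)|\nonumber\\
&\qquad\le\sum_{l=1}^{p+1}P_{X|w}\big(|R_1-xs_n|\le(p+1)|Q_l|\big).\label{strip}
\end{align}

Fix a sample in $\G_l$, and let $\pi$ be as in Step 1. Note that $R_1=m^{-1}\sum_\alpha q_{I_\alpha}-U_n$. Put $t_0=c_1\min(\sqrt m,n)$ and
\[
\psi_l(t)=E_\pi\exp\Big(\frac{\ii t}{\sqrt m}\sum_{\alpha=1}^mq_{\pi I_\alpha}\Big),\qquad K_l=\int_{-t_0}^{t_0}|\psi_l(t)|\,dt.
\]
Using two independent copies of $\pi$, the independence of the draws, and \eqref{chi}, we get
\[
E_w|\psi_l(t)|^2=E_\pi\chi_\pi(t)^m\le e^{-ct^2}+Ce^{-cn},\qquad|t|\le t_0.
\]
By Minkowski's inequality, $E_wK_l^2\le C$.

Esseen's concentration inequality \cite{Petrov} states that a variable with characteristic function $\psi$ lies in a given interval of length $L$ with probability at most $C(L+1/t_0)\int_{-t_0}^{t_0}|\psi|$. We apply it with respect to $\pi$, under which $Q_l$, $s_n$ and $U_n$ are constant. Uniformly in $x$, the $l$th term in \eqref{strip} is then at most
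\[
P(\G_l^c)+CE_{X|w}\big[\one_{\G_l}(\sqrt m|Q_l|+1/t_0)K_l\big].
\]
By the Cauchy--Schwarz inequality,
\begin{align}
&E_w\sup_x|P_{X|w}(R_1+Q\le xs_n)-P_{X|w}(R_1\le xs_n)|\nonumber\\
&\qquad\le C\delta+C\sum_l(mE_{X,w}Q_l^2)^{1/2}.\label{step2}
\end{align}
By \eqref{Ql}, this is at most $C\delta$.

\medskip\noindent\emph{Step 3: expansion of the linear term.} Fix a sample in $\G_0$, and let $\pi$ be a uniform permutation of $[n]$. Put
\[
y_j=\frac{q_j-U_n}{s_n},\qquad\beta=\frac1n\sum_j|y_j|^3\ge1,\qquad S=\frac1{\sqrt m}\sum_{\alpha=1}^my_{\pi I_\alpha}.
\]
Thus $S$ is the value of $\sqrt mR_1/s_n$ for the permuted sample. By \eqref{Z},
\[
\tau^2:=\frac{nm}{n-1}\|\xi\|^2=1+\frac{nZ}{(n-1)m},\qquad E_w(\tau^2-1)^2\le\frac Cn .
\]
So the event $\Omega=\{|\tau^2-1|\le1/2\}$ satisfies $P_w(\Omega^c)\le C/n$.

Let $t_1=c_2\min(\sqrt m,n)/\beta$, where $c_2\le1/8$ is so small that $t_1/s_n\le c_1\sqrt m$ on $\G_0$. For $0<|t|\le t_1$ put $u=t/\sqrt m$ and
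\[
\varphi=\frac1n\sum_je^{\ii uy_j},\qquad z_j=e^{\ii uy_j}-\varphi,\qquad\zeta=\frac1n\sum_jz_j^2.
\]
Taylor's formula gives
\begin{equation}\label{taylor}
|\varphi-1+u^2/2|\le\beta|u|^3/6,\qquad|\varphi|\le e^{-u^2/3},\qquad|\zeta+u^2|\le C\beta|u|^3.
\end{equation}

Expand $\psi(t):=E_\pi e^{\ii tS}=E_\pi\prod_\alpha(\varphi+z_{\pi I_\alpha})$. Since
\[
E_\pi z_{\pi j}=0,\qquad E_\pi z_{\pi j}z_{\pi j'}=\zeta\,\frac{n\one_{\{j=j'\}}-1}{n-1},
\]
we obtain the identity
\[
\psi(t)=\varphi^m+\tfrac12m\zeta\varphi^{m-2}(\tau^2-1)+Y(t),
\]
where
\[
Y(t)=\sum_{A\subset[m],\ |A|\ge3}\varphi^{m-|A|}\,E_\pi\prod_{\alpha\in A}z_{\pi I_\alpha}.
\]
By \eqref{taylor}, both $|\varphi^m-e^{-t^2/2}|$ and $|m\zeta\varphi^{m-2}+t^2e^{-t^2/2}|$ are at most $C\beta m^{-1/2}|t|^3e^{-ct^2}$. So the first two terms match the first order expansion of $e^{-\tau^2t^2/2}$ at $\tau^2=1$. On $\Omega$, therefore,
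\begin{equation}\label{psi}
|\psi(t)-e^{-\tau^2t^2/2}|\le|Y(t)|+C\Big(\frac\beta{\sqrt m}+(\tau^2-1)^2\Big)|t|^3e^{-ct^2}.
\end{equation}

\medskip\noindent\emph{Step 4: $Y$ is of order $1/n$.} As $\sum_jz_j=0$, the terms of $Y$ are orthogonal under $P_w$. Using two independent copies of $\pi$ again,
\begin{equation}\label{Y}
E_w|Y(t)|^2=\sum_{k=3}^m\binom mk|\varphi|^{2(m-k)}E_\pi\rho^k,\qquad\rho=\frac1n\sum_jz_j\bar z_{\pi j}.
\end{equation}
Let also $\rho_0=n^{-1}\sum_jy_jy_{\pi j}$. We claim that $|\rho|\le u^2$ and
\begin{equation}\label{mom}
|E_\pi\rho^3|\le\frac{C\beta^2u^6}{n^2},\qquad E_\pi|\rho|^4\le\frac{C\beta^2u^8}{n^2},\qquad E_\pi\rho_0^4\le\frac{C\beta^2}{n^2}.
\end{equation}

Let $x$ be either of the vectors $z/u$ and $y$. Then $\sum x_j=0$, $\sum|x_j|^2\le n$ and $\sum|x_j|^3\le8\beta n$. This gives $|\rho|\le u^2$, and also $\sum|x_j|^4\le8\beta n^{3/2}$. Grouping tuples by their pattern $\mathcal P$,
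\[
E_\pi\Big(\sum_jx_j\bar x_{\pi j}\Big)^3=\sum_{\mathcal P}\frac{|A_{\mathcal P}|^2}{(n)_{|\mathcal P|}},
\]
where $A_{\mathcal P}$ is the sum of $x_{j_1}x_{j_2}x_{j_3}$ over the tuples with pattern $\mathcal P$. By \eqref{IE}, each $A_{\mathcal P}$ is a fixed multiple of $\sum x_j^3$. Hence the right side is at most $C\beta^2n$.

The same formula holds for the fourth absolute moment, with $x_{j_1}x_{j_2}\bar x_{j_3}\bar x_{j_4}$ in $A_{\mathcal P}$. The pattern with one block contributes $(\sum|x_j|^4)^2/n\le C\beta^2n^2$. Every other pattern has $|A_{\mathcal P}|\le Cn^2$ by \eqref{IE}, and so contributes at most $Cn^2$. Division by $n^3$ and $n^4$, respectively, proves \eqref{mom}.

Observe that $\chi:=|\varphi|^2+\rho=\chi_\pi(t/s_n)$. Hence the terms of \eqref{Y} with $k\ge4$ add up to $E_\pi\mathcal R$, where
\begin{equation}\label{R}
\mathcal R=\chi^m-\sum_{k=0}^3\binom mk|\varphi|^{2(m-k)}\rho^k .
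\end{equation}
Taylor's formula on the segment from $|\varphi|^2$ to $\chi$ gives
\begin{equation}\label{R2}
|\mathcal R|\le m^4|\rho|^4\max(|\varphi|^2,|\chi|)^{m-4}.
\end{equation}
The term $k=3$ of \eqref{Y} has modulus at most $C\beta^2n^{-2}t^6e^{-ct^2}$. For $|t|\le1$, \eqref{mom} and \eqref{R2} thus yield
\[
E_w|Y(t)|^2\le C\beta^2t^6/n^2 .
\]

For $1\le|t|\le t_1$ we distinguish two cases. If $\rho_0\le1/2$, the numbers $y_j-y_{\pi j}$ have mean zero, variance $2-2\rho_0\in[1,4]$, and third absolute moment at most $8\beta$. As $|u|\le1/(8\beta)$, it follows that $|\chi|\le e^{-u^2/3}$. By \eqref{R2} and \eqref{mom}, this case contributes at most $C\beta^2n^{-2}t^8e^{-ct^2}$ to $E_\pi|\mathcal R|$.

The case $\rho_0>1/2$ has probability at most $C\beta^2/n^2$, by \eqref{mom}. In this case \eqref{R} gives $|\mathcal R|\le|\chi|^m+Ct^6e^{-ct^2}$, and we bound $|\chi|^m$ by \eqref{chi}. Since $s_n\ge c$, the two cases together give
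\[
E_w|Y(t)|^2\le C\beta^2n^{-2}e^{-ct^2/s_n^2}+Ce^{-cn},\qquad1\le|t|\le t_1 .
\]
As $t_1\le n$, we conclude that
\begin{equation}\label{Yint}
\int_{-t_1}^{t_1}\frac{E_w|Y(t)|}{|t|}\,dt\le\frac{C\beta s_n}n .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} On $\Omega$, Esseen's smoothing inequality \cite{Petrov} reads
\[
\sup_x|P_\pi(S\le x)-\Phi(x/\tau)|\le C\int_{-t_1}^{t_1}\frac{|\psi(t)-e^{-\tau^2t^2/2}|}{|t|}\,dt+\frac C{t_1}.
\]
By \eqref{psi} and \eqref{Yint}, the $P_w$-integral of the right side over $\Omega$ is at most $C\beta s_n\delta$.

It remains to average over the sample. Let $\bar g$ and $\bar e$ be the averages of the $g(X_j)$ and of the $e_j$. Since $s_ny_j=(g(X_j)-\bar g)+(e_j-\bar e)$ and $|y_j|\le\sqrt n$,
\[
|y_j|^3\le8s_n^{-3}|g(X_j)-\bar g|^3+4\sqrt n\,s_n^{-2}(e_j-\bar e)^2 .
\]
Together with \eqref{e} and \eqref{good}, this gives $E(\beta s_n\one_{\G_0})\le C$. Combining this with \eqref{dec}, \eqref{good} and \eqref{step2}, we obtain
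\[
E_w\sup_x\Big|P_{X|w}(T_n\le x)-\Phi\Big(\frac{x\sqrt{1-1/n}}{\lambda_n}\Big)\Big|\le C\delta .
\]
Since $\lambda_n=1+O(1/m+1/n)$, the first bound in \eqref{be} follows.

For $T_n^0$ and $T_n^V$ we include the additional terms of the numerator, times a bounded constant, in the $Q_l$. Inequality \eqref{step2} uses only that $Q_l$ is invariant under permutations within $B_l$. The term $(\kappa-1)U_n$ is invariant under all permutations. By \eqref{kappa} and \eqref{Z}, its $L^2(P_{X,w})$ norm is at most $C(1/n+1/m)$. This gives the second bound in \eqref{be}.

In \eqref{V}, the last term is invariant and has norm at most $C/m$. Split the sum over $i$ according to the blocks. Each part is invariant under permutations within any other block. By Proposition \ref{array}, its norm is at most
\[
C\big(E_w(\eta^2+\eta/n)^2\big)^{1/2}\le C\delta/\sqrt m .
\]
This gives the bound for $T_n^V$. $\square$

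\subsection{Proof of Theorem \ref{lower}}

(a) Given the weights, the numerator of $T_n$ is a linear form in the vector $(X_i-\bar X)_{i\le n}$, and $\hat\sigma_n$ is a multiple of the norm of this vector. So $T_n$ has the law of $\Lambda\Theta$, where $\Lambda\ge0$ depends only on the weights and $\Theta$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{n-1}$.

If $\Lambda^2>4n$, then $P_{X|w}(|T_n|\le1)\le P(\sqrt n|\Theta|\le1/2)\to2\Phi(1/2)-1$. Hence $\Delta(T_n)\ge c$ for large $n$.

Suppose that $\Lambda^2\le4n$, and let $G$ be standard normal. Fix a smooth, compactly supported $f$ with $Ef'(G)=0$ and $EG^2f'(G)=1$. Put
\[
F(x)=(\Lambda^2-x^2)f'(x)-(n-2)xf(x).
\]
The density of $\Theta$ is proportional to $(1-x^2)^{(n-4)/2}$, so integration by parts gives $EF(\Lambda\Theta)=0$. Since $EGf(G)=Ef'(G)$, we have $EF(G)=-1$. Therefore
\[
1\le\Delta(T_n)\int|F'|\le Cn\,\Delta(T_n).
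\]

(b) Define $y_j$, $\beta$ and $\varphi=\varphi(t)$ as in Step 3 above, with $y=0$ when $s_n=0$. For the present kernel,
\[
\frac{q_{\bi}-U_n}{s_n}=\frac{n-1}{n-k}\sum_{l=1}^ky_{i_l}\quad(\bi\in[n]_k),\qquad\frac{R_2}{s_n}=-\frac{2(n-1)}{n-2}\sum_i\xi_i^2y_i .
\]
By Proposition \ref{array},
\[
E_{X,w}(R_2/s_n)^2\le CE_w\sum_i\xi_i^4\le C(m^{-3}+m^{-2}n^{-1}),
\]
and $E_{X,w}|R_k/s_n|\le CE_w\|\xi\|^3\le Cm^{-3/2}$ for $k\ge3$. Thus $E_{X,w}|Q/s_n|=o(1/m)$.

Let $f(x)=xe^{-x^2/2}=\int t\sin(tx)\,d\Phi(t)$. Given the weights, $\sqrt m(R_1+Q)/s_n$ is a nonnegative multiple of $T_n$. Since $f$ is odd, Lipschitz and of bounded variation,
\begin{equation}\label{odd}
|E_{X,w}f(\sqrt mR_1/s_n)|\le CE_w\Delta(T_n)+o(m^{-1/2}).
\end{equation}

Given the sample, $\sqrt mR_1/s_n$ has characteristic function $\varphi(t)^m$, and
\[
\sqrt m\,|\operatorname{Im}\varphi(t)^m|\le m^{3/2}|\operatorname{Im}\varphi(t)|\le\beta|t|^3/6 .
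\]
The $y_j$ are uniformly bounded on $\{1/4\le\bar X\le1/2\}$. The complement of this event is negligible, as its probability is exponentially small and $\beta\le\sqrt n$. By Taylor's formula, $\sqrt m\operatorname{Im}\varphi(t)^m\to-\mu_3t^3e^{-t^2/2}/6$ a.s., where $\mu_3\ne0$ is the skewness of $X_1$. Dominated convergence gives
\[
\sqrt m\,E_{X,w}f(\sqrt mR_1/s_n)\to-\frac{\mu_3}6\int t^4e^{-t^2/2}\,d\Phi(t)\ne0 .
\]
With \eqref{odd}, this proves (b). $\square$

\section*{Appendix}

\begin{lemA}
Let $Z=\sum_{\alpha\ne\alpha'}(\one_{\{I_\alpha=I_{\alpha'}\}}-1/n)$. Then
\begin{equation}\label{Z}
m\|\xi\|^2=1-\frac1n+\frac Zm,\qquad E_wZ^2\le\frac{2m^2}n .
\end{equation}
If $m=m(n)\to\infty$, then $m\|\xi\|^2\to1$ and $\sqrt m\max_i|\xi_i|\to0$ a.s.-$P_w$. If $m/n\to\infty$, then in addition the empirical distribution of $\sqrt n\,\xi_i/\|\xi\|$, $i\le n$, converges weakly to $\Phi$ a.s.-$P_w$.
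\end{lemA}

\noindent\emph{Proof.} The identity follows from $\sum_iw_i^2=m+Z+m(m-1)/n$. The terms of $Z$ belonging to different unordered pairs are orthogonal, which gives the bound on $E_wZ^2$. The limits will follow from the first Borel--Cantelli lemma, so the joint law of the rows is immaterial.

A term in the expansion of $E_wZ^4$ corresponds to a multigraph with four edges on a subset of $[m]$. It vanishes if some vertex has degree one, so we may assume that there are at most four vertices. Each factor has modulus at most $1$, and its modulus has conditional mean at most $2/n$ given either endpoint. Keeping only a spanning forest, we bound the term by $2/n$ if there are two vertices, and by $4/n^2$ if there are three or four. Hence $E_wZ^4\le C(m^2/n+m^4/n^2)$. By the inequalities of Markov and Bernstein, for each $\varepsilon>0$,
\[
P_w(|Z|>\varepsilon m)\le\frac C{m^2n}+\frac C{n^2},\qquad
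P_w\big(\sqrt m\max_i|\xi_i|>\varepsilon\big)\le2ne^{-c\min(n,\sqrt m)}.
\]
Both bounds are summable over those $n$ for which $m\ge n^{1/4}$.

If $m<n^{1/4}$, the probability that three draws each repeat an earlier outcome is at most $m^3(m/n)^3\le n^{-3/2}$. Outside this event, $\max_iw_i\le3$ and $|Z|\le6$. This proves the first two limits.

Finally, let $m/n\to\infty$. Then $\sqrt{mn}\,\xi_1$ converges in distribution to $\Phi$. Multinomial counts are negatively associated, so Hoeffding's inequality holds for the indicators $\one_{\{\sqrt{mn}\,\xi_i\le x\}}$, $i\le n$ \cite{DR}. Their average therefore differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Apply this to all rational $x$, and use $\sqrt m\|\xi\|\to1$. $\square$

\end{document}
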